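\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On a Short Proof of the In-Radius Condition for Subspace
Clustering under Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the theorem of
Wang, Aeron and Aggarwal on sparse subspace clustering (SSC) with an
arbitrary pattern of missing entries. The established argument combines
strong duality for linear programs, a dual certificate lemma, and an
identity between the radii of polar convex bodies. Our proof invokes
none of these results. It consists of three inequalities, and its only
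construction is the point of a polytope nearest to a given point. It
covers both zero-filling algorithms, as well as the cases of common
sampling locations and of complete data.
\end{abstract}

\section{Introduction}

In this paper we revisit the clustering of points that lie in a union
of subspaces and are each observed on only some of the co-ordinates.
Sparse subspace clustering \cite{EV} can be applied to such data after
the missing entries are set to zero \cite{YRV}. Wang, Aeron and Aggarwal
\cite[Theorem 1]{WAA} showed that the method never links points of
different subspaces, provided that a certain incoherence is smaller than
a certain in-radius. Our aim is to simplify the proof of this theorem.

The proof in \cite{WAA} follows the scheme that Soltanolkotabi and
Cand\`es \cite{SC} devised for complete data, which is also used in
\cite{HTB,LYV}. One solves an $\ell_1$ problem restricted to the correct
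subspace, and uses strong duality to match the signs of its solution
with a dual vector. One then bounds the dual vector by the circumradius
of a polar set, converts the circumradius to an in-radius \cite{GK}, and
appeals to a certificate lemma with three conditions
\cite[Lemma 7.1]{SC}. The closest later treatment that we know is by
Robinson, Vidal and You \cite{RVY}. For dictionaries with unit-norm
columns, they deduce a geometric condition of this type from a necessary
and sufficient dual condition, by way of a bound on dual points. You and
Vidal \cite{YV} give a short proof under the stronger assumption of
incoherence with every direction of the subspace. It relies on strong
duality, a bound on the polar set, and a recovery criterion from
\cite{EV}. The subsequent guarantees for missing data in \cite{TV,CJW}
concern the LASSO version of SSC, which is a different optimization
problem.

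We argue directly with the number $m$ attained by the dual vector that
appears in the hypothesis. Every representation of a point that uses a
wrong subspace has $\ell_1$ norm greater than $m$. The best least-squares
fit from the correct subspace, among those with $\ell_1$ norm at most
$m$, has residual zero. These two facts give the theorem. Supports, sign
vectors, polar sets and circumradii do not occur, and no outside result
is needed.

The individual devices are classical. The least-squares step is the
nearest-point argument behind the separating hyperplane theorem
\cite[Section 2.5.1]{BV}. The lower bound on the $\ell_1$ norm is the
H\"older estimate that underlies weak duality and the arguments of
\cite{SC,YV}. Our contribution is the reduction of the whole proof to
these estimates. We do not claim a new recovery condition.

Sections II and III recall the model and the algorithms. Section IV
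states the results and compares the proofs. Section V gives two examples
that explain how the theorem has to be read, and Section VI concludes.
The proofs are in the appendices, with the main one in Appendix A.

\section{Problem set-up}

We keep the model of \cite{WAA}. For $\ell=1,\dots,L$, the orthonormal
columns of $\B U^{(\ell)}\in\R^{n\times d_\ell}$ span the $\ell$-th
subspace, and $d=\max_\ell d_\ell$. This subspace contributes $N_\ell$
points $\B U^{(\ell)}\B a_i^{(\ell)}$, where the $\B a_i^{(\ell)}$ are
unit vectors. Point $(\ell,i)$ is seen on a set $\Omega_i^{(\ell)}$ of
co-ordinates. Its zero-filled version is
\begin{equation}
\B X_{\Omega_i}^{(\ell)}
=\B I_{\Omega_i^{(\ell)}}\B U^{(\ell)}\B a_i^{(\ell)},
\end{equation}
where $\B I_\Omega$ is the diagonal projection onto the co-ordinates in
$\Omega$.

The following notation refers to a fixed point $(\ell,i)$.
\begin{enumerate}
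\item $\B Q_i^{(\ell)}$ is the $n\times n$ left factor in a singular
value decomposition of $\B I_{\Omega_i^{(\ell)}}\B U^{(\ell)}$. We use
only that it is orthogonal.
\item For each point $(k,j)$, put
\begin{align}
\tilde{\B a}_j^{(k)}
&=(\B Q_i^{(\ell)})^\top\B I_{\Omega_i^{(\ell)}}
  \B X_{\Omega_j}^{(k)},\\
\tilde{\B b}_j^{(k)}
&=(\B Q_i^{(\ell)})^\top\B X_{\Omega_j}^{(k)}.
\end{align}
\item The matrices $\B A_{-i}^{(\ell)}$, $\tilde{\B A}_{-i}^{(\ell)}$
and $\tilde{\B B}_{-i}^{(\ell)}$ have the columns $\B a_j^{(\ell)}$,
$\tilde{\B a}_j^{(\ell)}$ and $\tilde{\B b}_j^{(\ell)}$, respectively,
for $j\ne i$.
\end{enumerate}

Three geometric notions enter the statements.

\begin{definition}[Centro-Symmetric Polytope]
For a matrix $\B F$, let $\cP(\B F)=\{\B F\B c:\|\B c\|_1\le1\}$. This
is the convex hull of the columns of $\B F$ and their negatives.
\end{definition}

\begin{definition}[Dual Vector]
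A dual vector of $(\B y,\B F)$ is a nonzero maximizer of
$\ip{\B v}{\B y}$ over $\{\B v:\|\B F^\top\B v\|_\infty\le1\}$.
\end{definition}

\begin{definition}[Inradius]
For a linear subspace $E\supseteq\cP(\B F)$, the in-radius
$r_E(\cP(\B F))$ is the largest radius of a Euclidean ball of $E$ that
lies in $\cP(\B F)$.
\end{definition}

The ball can be centered at the origin. Indeed, $\cP(\B F)$ contains the
negative of the ball, and hence the average of the two balls.

The space $E$ is left implicit in \cite{WAA}; we display it, as in
\cite{CJW}. Throughout, \emph{$E$ may be any subspace that contains the
polytope and the dual vector under consideration}, and it may vary from
point to point. The choice $E=\R^n$ allows every dual vector and gives
the literal statement of \cite[Theorem 1]{WAA}. The choice
$E=\operatorname{range}(\B F)$ gives the relative in-radius with a dual
vector in the span of the data, as in \cite{SC,LYV}. The second choice
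matters because the in-radius of $\cP(\tilde{\B A}_{-i}^{(\ell)})$ in
$\R^n$ is zero as soon as point $(\ell,i)$ has a missing entry. The same
proof covers both.

\section{Algorithm}

Let $\B X_{-i,\Omega}$ be the matrix of all zero-filled points other than
$(\ell,i)$. Each of the two algorithms in \cite{WAA} solves one $\ell_1$
problem per point.

\smallskip
\noindent{\bf Algorithm SSC-EWZF} (entry-wise zero-filling):
\begin{equation}\label{eq:ewzf}
\min\|\B c_i\|_1\quad\text{s.t.}\quad
\B X_{\Omega_i}^{(\ell)}=\B X_{-i,\Omega}\B c_i .
\end{equation}

\noindent{\bf Algorithm SSC-EWZF-OO} (overlapping observations):
\begin{equation}\label{eq:oo}
\min\|\B c_i\|_1\quad\text{s.t.}\quad
\B X_{\Omega_i}^{(\ell)}
=\B I_{\Omega_i^{(\ell)}}\B X_{-i,\Omega}\B c_i .
\end{equation}

In both cases the minimizers form the columns of a matrix $\B C$ with
zero diagonal, and $|\B C|+|\B C|^\top$ is passed to spectral
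clustering.

As in \cite[Appendix B]{WAA}, \emph{correct clustering} means that, for
each point, every minimizer gives weight zero to all points of the other
subspaces. Each connected component of the affinity graph then comes
from a single subspace. This is the subspace detection property of
\cite{SC}. Our proofs also show that minimizers exist.

\section{Analysis of the Algorithms}

\subsection{Deterministic Conditions for SSC-EWZF-OO}

The main theorem of \cite{WAA} is the following. Its assumption
$|\Omega_i^{(\ell)}|\ge d$ is not needed, and we omit it.

\begin{theorem}[{\cite[Theorem 1]{WAA}}]\label{thm:oo}
Suppose that for each point $(\ell,i)$ there is a dual vector
$\lam_i^{(\ell)}$ of
$(\tilde{\B a}_i^{(\ell)},\tilde{\B A}_{-i}^{(\ell)})$ such that
\begin{equation}\label{eq:cond}
\frac{|\ip{\lam_i^{(\ell)}}{\tilde{\B a}_j^{(k)}}|}
     {\|\lam_i^{(\ell)}\|_2}
<r_E(\cP(\tilde{\B A}_{-i}^{(\ell)}))
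\end{equation}
for all $k\ne\ell$ and all $j$. Then SSC-EWZF-OO gives correct
clustering.
\end{theorem}
\begin{proof}
See Appendix \ref{app:oo}.
\end{proof}

Each of the three steps in Appendix \ref{app:oo} does away with one
result that \cite{WAA} imports.
\begin{enumerate}
\item In place of the polar set and the identity between its
circumradius and the in-radius, we evaluate the dual vector at one point
of the inscribed ball.
\item In place of the duality theorem of linear programming, we show
that one least-squares residual vanishes. This proves the single
instance of duality that is needed. Since the fit is over a compact set,
neither Farkas' lemma nor the closedness of finitely generated cones is
involved. Feasibility of \eqref{eq:oo} comes out of the same
computation.
\item In place of the certificate lemma and the verification of its
sign conditions, we compare $\ell_1$ norms with a single number.
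\end{enumerate}
No step uses the lengths of the data points, which zero-filling changes.

\subsection{Deterministic Conditions for SSC-EWZF}

The proof does not depend on how the columns were produced, so it
applies equally to the other algorithm.

\begin{theorem}[{\cite[Theorem 2]{WAA}}]\label{thm:ewzf}
Suppose that for each point $(\ell,i)$ there is a dual vector
$\lam_i^{(\ell)}$ of
$(\tilde{\B b}_i^{(\ell)},\tilde{\B B}_{-i}^{(\ell)})$ such that
\begin{equation}\label{eq:cond2}
\frac{|\ip{\lam_i^{(\ell)}}{\tilde{\B b}_j^{(k)}}|}
     {\|\lam_i^{(\ell)}\|_2}
<r_E(\cP(\tilde{\B B}_{-i}^{(\ell)}))
\end{equation}
for all $k\ne\ell$ and all $j$. Then SSC-EWZF gives correct clustering.
\end{theorem}
\begin{proof}
See Appendix \ref{app:ewzf}.
\end{proof}

\subsection{Deterministic Conditions in Special Scenarios}

\subsubsection{Case 1}
If every point is observed on the same set $\Omega$, then
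\eqref{eq:ewzf} and \eqref{eq:oo} coincide. Write
$\B V_\Omega^{(\ell)}=\B I_\Omega\B U^{(\ell)}$, and let $\dagger$ denote
the pseudo-inverse. The rank assumption below is implicit in \cite{WAA},
where the proof inverts
$(\B V_\Omega^{(\ell)})^\top\B V_\Omega^{(\ell)}$.

\begin{theorem}[{\cite[Theorem 3]{WAA}}]\label{thm:same}
Let all points be observed on $\Omega$, and let every
$\B V_\Omega^{(\ell)}$ have full column rank. Suppose that for each
point $(\ell,i)$ there is a dual vector $\bar{\lam}_i^{(\ell)}$ of
$(\B a_i^{(\ell)},\B A_{-i}^{(\ell)})$ such that
\begin{equation}\label{eq:cond3}
\frac{|\ip{\bar{\lam}_i^{(\ell)}}
{(\B V_\Omega^{(\ell)})^\dagger\B V_\Omega^{(k)}\B a_j^{(k)}}|}
{\|\bar{\lam}_i^{(\ell)}\|_2}
<r_E(\cP(\B A_{-i}^{(\ell)}))
\end{equation}
for all $k\ne\ell$ and all $j$. Then both algorithms give correct
clustering.
\end{theorem}
\begin{proof}
See Appendix \ref{app:same}.
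\end{proof}

\subsubsection{Case 2}
If nothing is missing, then $\B V_\Omega^{(\ell)}=\B U^{(\ell)}$ has
orthonormal columns. Theorem \ref{thm:same} then yields
\cite[Corollary 1]{WAA}, which goes back to \cite{SC,HTB}.

\begin{corollary}
For complete data, SSC gives correct clustering if the condition
\eqref{eq:cond3} of Theorem \ref{thm:same} holds with
$(\B U^{(\ell)})^\top\B U^{(k)}$ in place of
$(\B V_\Omega^{(\ell)})^\dagger\B V_\Omega^{(k)}$.
\end{corollary}

\section{Examples}

Two exact examples show that the conventions of Sections II and III are
forced. Both lie in $\R^4$, with standard basis $\B e_1,\dots,\B e_4$.
Since $\B Q_i^{(\ell)}$ is orthogonal, we may compute in the original
co-ordinates.

The first example concerns the meaning of correct clustering. Observe
the eight points $\pm\B e_1,\dots,\pm\B e_4$ completely, and assign them
to the planes $\operatorname{span}(\B e_1,\B e_2)$ and
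$\operatorname{span}(\B e_3,\B e_4)$. Each point is its own dual vector,
each relative in-radius is $1/\sqrt2$, and the left side of
\eqref{eq:cond} is zero. The same is true if the points are assigned to
$\operatorname{span}(\B e_1,\B e_3)$ and
$\operatorname{span}(\B e_2,\B e_4)$. Thus \eqref{eq:cond} excludes
false links, but it cannot guarantee that any algorithm recovers the
entire partition.

The second example concerns the requirement that $E$ contain the dual
vector. Let $\Omega=\{1,2,3\}$ for all points, and put
\[
\B x=\tfrac15(3\B e_1+4\B e_2),\qquad
\B b_\pm=\tfrac15(4\B x\pm3\B e_3).
\]
Take a plane with the points $\B e_1,\B e_2,\B x$, a line with the
points $\B b_+,-\B b_+$, and a line with the points $\B b_-,-\B b_-$.
Each point is in the span of the other points of its subspace, so dual
vectors exist, and all relative in-radii are positive. Adding $t\B e_4$
to a dual vector gives another dual vector, and the left side of
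\eqref{eq:cond} tends to zero as $t\to\infty$. Hence \eqref{eq:cond}
would hold at every point if relative in-radii could be paired with
arbitrary dual vectors. However, $\B x=\frac58(\B b_++\B b_-)$ is a
representation of $\ell_1$ norm $5/4$, while the only representation of
$\B x$ within its plane has norm $7/5$. Every minimizer for $\B x$
therefore makes a false link.

\section{Conclusions}

The deterministic guarantees of \cite{WAA} follow from three elementary
inequalities. The in-radius bounds the length of the dual vector, a
nearest point supplies a cheap representation within the correct
subspace, and H\"older's inequality shows that any use of another
subspace costs more.

The conclusion of the nearest-point step cannot be avoided by any proof
that works for arbitrary matrices, because it follows from the result
being proved. In the notation of Appendix \ref{app:oo}, let $r>0$ and
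$m>0$. Some column $\B f$ of $\pm\B F$ has $\ip{\lam}{\B f}=1$, since
otherwise $\lam$ could be scaled up. For $\epsilon>0$, let $\B G$ have
the single column $\B g=(\B y-m\B f)/\epsilon$. Then
$\ip{\lam}{\B g}=0$, so the hypothesis holds, and
$\B y=m\B f+\epsilon\B g$ costs $m+\epsilon$. If minimizers avoid $\B g$,
then $\B y\in(m+\epsilon)\cP$ for every $\epsilon>0$, and so
$\B y\in m\cP$.

\appendices

\section{Proof of Theorem \ref{thm:oo}: Conditions for SSC-EWZF-OO}
\label{app:oo}

Fix a point $(\ell,i)$. Put $\B y=\tilde{\B a}_i^{(\ell)}$ and
$\B F=\tilde{\B A}_{-i}^{(\ell)}$, and let $\B G$ have the columns
$\tilde{\B a}_j^{(k)}$ with $k\ne\ell$. Multiplying the constraint by
the invertible matrix $(\B Q_i^{(\ell)})^\top$ turns \eqref{eq:oo} into
\begin{equation}\label{eq:bp}
\min\ \|\B c\|_1+\|\B z\|_1\quad\text{s.t.}\quad
\B y=\B F\B c+\B G\B z .
\end{equation}
Write $\cP=\cP(\B F)$ and $r=r_E(\cP)$. We are given a dual vector
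$\lam\in E$ of $(\B y,\B F)$ with
\begin{equation}\label{eq:hyp}
\|\B G^\top\lam\|_\infty<r\|\lam\|_2 .
\end{equation}
Using nothing else about $\B y$, $\B F$ and $\B G$, we show that
\eqref{eq:bp} has a minimizer and that every minimizer has $\B z=\B 0$.
Let
\[
m=\ip{\lam}{\B y},\qquad
h(\B v)=\|\B F^\top\B v\|_\infty=\max_{\B x\in\cP}\ip{\B v}{\B x}.
\]
Thus $m$ is the maximum of $\ip{\B v}{\B y}$ subject to $h(\B v)\le1$.
In particular, $m\ge0$.

\smallskip
\noindent{\bf Step 1.}
The point $r\lam/\|\lam\|_2$ lies in the centered inscribed ball, and
hence in $\cP$. Together with \eqref{eq:hyp}, this gives
\begin{equation}\label{eq:one}
\|\B G^\top\lam\|_\infty<r\|\lam\|_2\le h(\lam)\le1 .
\end{equation}

\noindent{\bf Step 2.}
Let $\B p$ be a point of the compact convex set $m\cP$ nearest to
$\B y$, and put $\B w=\B y-\B p$. For $\B x\in m\cP$, the function
$t\mapsto\|\B w-t(\B x-\B p)\|_2^2$ on $[0,1]$ is smallest at $t=0$, so
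its derivative there, $-2\ip{\B w}{\B x-\B p}$, is nonnegative. Hence
$\B p$ maximizes $\ip{\B w}{\cdot}$ on $m\cP$, that is,
$\ip{\B w}{\B p}=m\,h(\B w)$.

For every $s>h(\B w)$ we have $h(\B w/s)\le1$, so $\ip{\B w}{\B y}\le ms$
by the maximality of $m$. Letting $s$ decrease to $h(\B w)$, we obtain
\begin{equation}\label{eq:two}
\|\B w\|_2^2=\ip{\B w}{\B y}-\ip{\B w}{\B p}
\le m\,h(\B w)-m\,h(\B w)=0 .
\end{equation}
Thus $\B y=\B p\in m\cP$. In other words, \eqref{eq:bp} has a feasible
point $(\B c_0,\B 0)$ of cost at most $m$.

\smallskip
\noindent{\bf Step 3.}
By \eqref{eq:one}, every feasible $(\B c,\B z)$ satisfies
\begin{equation}\label{eq:three}
m=\ip{\B F^\top\lam}{\B c}+\ip{\B G^\top\lam}{\B z}
\le\|\B c\|_1+\|\B z\|_1 ,
\end{equation}
and the inequality is strict if $\B z\ne\B 0$. So $(\B c_0,\B 0)$ is a
minimizer, the minimum is $m$, and every minimizer has $\B z=\B 0$.
\hfill$\square$

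\section{Proof of Theorem \ref{thm:ewzf}: Conditions for SSC-EWZF}
\label{app:ewzf}

Multiply the constraint of \eqref{eq:ewzf} by $(\B Q_i^{(\ell)})^\top$.
The result is \eqref{eq:bp} with $\B y=\tilde{\B b}_i^{(\ell)}$,
$\B F=\tilde{\B B}_{-i}^{(\ell)}$, and the vectors
$\tilde{\B b}_j^{(k)}$, $k\ne\ell$, as the columns of $\B G$. Condition
\eqref{eq:cond2} is \eqref{eq:hyp}, so Appendix \ref{app:oo} applies.
\hfill$\square$

\section{Proof of Theorem \ref{thm:same}: Common Sampling Locations}
\label{app:same}

Put $\B V=\B V_\Omega^{(\ell)}$, $\B y=\B a_i^{(\ell)}$ and
$\B F=\B A_{-i}^{(\ell)}$, and let $\B H$ have the columns
$\B V_\Omega^{(k)}\B a_j^{(k)}$ with $k\ne\ell$. Both algorithms minimize
$\|\B c\|_1+\|\B z\|_1$ subject to
\begin{equation}\label{eq:same}
\B V\B y=\B V\B F\B c+\B H\B z .
\end{equation}
With $\B G=\B V^\dagger\B H$, condition \eqref{eq:cond3} is
\eqref{eq:hyp}. The point $(\B c_0,\B 0)$ from Step 2 satisfies
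\eqref{eq:same} and costs at most $m$. Since $\B V^\dagger\B V=\B I$,
every solution of \eqref{eq:same} is feasible for \eqref{eq:bp}. By
Step 3, it costs at least $m$, and more than $m$ if $\B z\ne\B 0$.
\hfill$\square$

\end{document}
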